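# A Short Proof of the Regret Guarantee for Multinomial Logistic Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the main guarantee of Lee and Oh (2024) for contextual multinomial logistic (MNL) bandits. With assortment capacity $K$ and outside-option weight $v_0$, their constant-time algorithm OFU-MNL+ has regret $\tilde O\big(\frac{\sqrt{v_0K}}{v_0+K}d\sqrt T+d^2/\kappa\big)$ under uniform rewards and $\tilde O(d\sqrt T+d^2/\kappa)$ under non-uniform rewards. We prove both bounds for the same algorithm, tuning and assumptions. One change of measure replaces the Gaussian mixture in earlier confidence bounds, and one exact identity replaces the Taylor expansions of the revenue. Ville's inequality is the only concentration result used.

The two lower bounds that accompany this guarantee are false if their constants are to be independent of $K$. We disprove both and determine the correct rate under uniform rewards. For $v_0=1$ it is $d\sqrt T/K$, up to a logarithmic factor.

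## 1 Introduction

In an MNL bandit [RSS10, AAGZ19], a learner repeatedly displays at most $K$ items and sees which one, if any, a user picks. In the contextual version [CWZ20, OI21, PG22], utilities are linear in $d$-dimensional features. Lee and Oh [LO24] introduced OFU-MNL+, whose cost per round does not grow with time. They showed that its leading regret term is free of the curvature constant $\kappa$.

The algorithm is short, but its analysis is long. Much of the work goes into a confidence set for a one-pass estimator. Later papers [LO25, ZXZS25] shortened this part but kept its most technical step, a comparison of the estimator with a Gaussian mixture of predictors (Table 1).

**Table 1.** Proofs of the $\kappa$-free confidence set for the one-pass estimator with step size $\eta$ and regularization $\lambda$.

| Proof | Auxiliary predictor | Concentration | Requirement |
|---|---|---|---|
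| [LO24] | smoothed Gaussian mixture | self-normalized Bernstein | $\lambda\gtrsim d\eta$ |
| [LO25] | Gaussian mixture | Ville | $\lambda\gtrsim d\eta$ |
| [ZXZS25] (scalar responses) | Gaussian mixture | Ville | $\lambda\gtrsim d\eta$ |
| **This work** (Lemma 1) | none | Ville | $\lambda\ge40\eta$ |

This leaves two questions:

- *Can OFU-MNL+ be analyzed directly from its update rule?*
- *Can the matching lower bounds be proved just as simply?*

Our contributions are the following.

- We prove the regret guarantee of OFU-MNL+ [LO24, Theorems 2 and 4] at full strength, with explicit constants (Theorem 1). Both reward settings follow from one inequality, as does the instance-dependent upper bound (Proposition 1). Appendices A–C contain the whole proof and import no lemma from the bandit literature.
- We give a short proof of the lower bound [LO24, Theorem 1] when $v_0\gtrsim K$. We show that it fails for $v_0=1$ and large $K$, and we find the sharp replacement (Theorem 2).
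- We show that the $K$-independent lower bound for non-uniform rewards [LO24, Theorem 3] also fails (Theorem 3).

## 2 Related Work

**Online confidence sets.** The estimator comes from Zhang and Sugiyama [ZS23], following Faury et al. [FAJC22]. The simplest analyses we know are [LO25] and [ZXZS25], which brought Ville's inequality into the argument. Their mixture method is still the one used in [LO26]. We share with these papers a deterministic one-step inequality (Lemma B.1, a form of [LO24, Lemma F.1]), which we reprove. Its curvature estimate is essentially [JGR21, Lemma 4], and we derive it from the classical comparison between the first two moments of a log-likelihood ratio [YB98]. Plug-in likelihood ratios go back to Wald [W47] and were used for bandits in [EMK23]. What is new here is their use to average the gain from an update under the learner's own model.

**Upper bounds.** The optimism argument is from [AAGZ19, OI21], and the linearization of the revenue is standard [RSS10]. Centering the features is an idea of [LO24], and the determinant potential is classical [APS11]. A regret bound in terms of reward variances was first obtained in [LO25]. Its constant-time algorithm has a warm-up stage and a second estimator.

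**Lower bounds.** Chen, Wang and Zhou [CWZ20] gave the lower bound $\Omega(d\sqrt T/K)$ for $v_0=1$. Theorem 2 shows that this rate is tight up to a logarithm. Our lower bound uses Assouad's method [T09]. The policy in Theorem 2 extends a pairwise bonus from dueling bandits [D+24]. The policy in Theorem 3 uses inverse gap weighting [AL99, FR20]; see [ZL24] for related exploration schemes in MNL bandits.

## 3 Problem Setting

**Notations.** Write $\|z\|_M^2=z^\top Mz$, and let $\mathcal W$ be the Euclidean unit ball of $\mathbb R^d$. There are $N\ge K$ items, and $\mathcal S=\{S\subseteq[N]:|S|\le K\}$. The outside option $0$ has known weight $v_0>0$. Put $q=K/(v_0+K)$. The symbol $O$ hides absolute constants, and $\tilde O$ also hides logarithms.

**Contextual MNL bandits.** In round $t$ the learner sees features $x_{ti}$ and rewards $r_{ti}$, which may depend arbitrarily on the past. Set $x_{t0}=0$ and $r_{t0}=0$. The learner offers $S_t\in\mathcal S$ and observes $c_t\sim p_t(\cdot|S_t,w^\star)$, where for $i\in S$
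$$p_t(i|S,w)=\frac{e^{x_{ti}^\top w}}{v_0+\sum_{j\in S}e^{x_{tj}^\top w}},\qquad p_t(0|S,w)=\frac{v_0}{v_0+\sum_{j\in S}e^{x_{tj}^\top w}}.$$
The revenue is $R_t(S,w)=\sum_{i\in S}p_t(i|S,w)r_{ti}$. With $S_t^\star$ a maximizer of $R_t(\cdot,w^\star)$ over $\mathcal S$, the regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\big(R_t(S_t^\star,w^\star)-R_t(S_t,w^\star)\big).$$
Rewards are *uniform* if $r_{ti}=1$ for all items. Let $\mathcal F_t$ contain everything up to and including $S_t$, and let $\sigma_t^2=\mathrm{Var}(r_{tc_t}\mid\mathcal F_t)$. The assumptions are those of [LO24].

**Assumption 1** (Boundedness). $w^\star\in\mathcal W$, $\|x_{ti}\|_2\le1$ and $r_{ti}\in[0,1]$.

**Assumption 2** (Curvature constant). $p_t(i|S,w)\,p_t(0|S,w)\ge\kappa>0$ for all $t$, $S\in\mathcal S$, $i\in S$ and $w\in\mathcal W$.

## 4 Where Existing Proofs Become Long

**The estimator has seen the outcome.** Let $\ell_t$ be the negative log-likelihood of round $t$. The estimation error is controlled by $\sum_t(\ell_t(w^\star)-\ell_t(w_{t+1}))$. Since $w_{t+1}$ depends on $c_t$, the exponential of this sum need not be a martingale. Earlier proofs insert a Gaussian mixture and then estimate Gaussian integrals to compare it with $w_{t+1}$.

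We insert $w_t$ itself, at the price of a squared gradient norm. The likelihood ratio $e^{\ell_t(w^\star)-\ell_t(w_t)}$ turns the true law of $c_t$ into the law predicted by $w_t$. Under that law, the second moment of the gradient *equals* the Hessian. The price is therefore the usual determinant potential.

**The revenue is nonlinear.** In [LO24] the revenue is expanded to second order, separately for the two reward settings, and the terms are summed with four potential inequalities. We use an exact formula for the change in a weighted average. Cauchy–Schwarz then leads to the same potential that controls the estimator.

## 5 Algorithm and Main Results

### 5.1 Regret Upper Bounds under Uniform and Non-Uniform Rewards

**Online parameter estimation.** Let $\ell_t(w)=-\log p_t(c_t|S_t,w)$. This includes the outcome $c_t=0$, as the gradient and Hessian formulas of [LO24] do. The Hessian $G_t(w)=\nabla^2\ell_t(w)$ does not depend on $c_t$. Starting from $w_1\in\mathcal W$ and $H_1=\lambda I$, the estimator is
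$$w_{t+1}=\arg\min_{w\in\mathcal W}\ \langle\nabla\ell_t(w_t),w\rangle+\frac1{2\eta}\|w-w_t\|^2_{H_t+\eta G_t(w_t)},\qquad H_{t+1}=H_t+G_t(w_{t+1}).\tag{1}$$
Let $L_t=d\log(1+\frac t{d\lambda})$ and $\delta\in(0,1]$. We allow any $\eta$, $\lambda$ and nondecreasing positive radii $\beta_t$ with
$$\eta\ge\min\{3,\ 2+\tfrac12\log K\},\qquad\lambda\ge40\eta,\qquad\beta_t^2\ge4\lambda+2\eta\log\tfrac1\delta+\tfrac52\eta^2L_t.\tag{2}$$

The tuning of [LO24] satisfies (2). It has $\eta=2+\frac12\log(K+1)$ and $\lambda=84\sqrt2\,d\eta$. The radius in their Appendix F is $\tilde O(\sqrt d)$, and its square exceeds $4\lambda+2\eta\log\frac1\delta+5\eta^2d\log(1+\frac t{2\lambda})$. This suffices because $L_t\le2d\log(1+\frac t{2\lambda})$.

**Lemma 1** (Online confidence set). *Under Assumption 1 and (2), however the assortments are chosen, with probability at least $1-\delta$,*
$$w^\star\in\mathcal C_t:=\{w\in\mathcal W:\|w-w_t\|_{H_t}\le\beta_t\}\quad\text{for all }t.$$

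The proof is in Appendix B.

**Optimistic revenue.** In each round, OFU-MNL+ computes $\alpha_{ti}=x_{ti}^\top w_t+\beta_t\|x_{ti}\|_{H_t^{-1}}$ and offers
$$S_t\in\arg\max_{S\in\mathcal S}\tilde R_t(S),\qquad\tilde R_t(S)=\frac{\sum_{i\in S}e^{\alpha_{ti}}r_{ti}}{v_0+\sum_{i\in S}e^{\alpha_{ti}}}.$$
It then updates by (1). Only $w_t$ and $H_t$ are stored, so the cost per round is independent of $t$.

**Theorem 1** (Regret upper bound of OFU-MNL+). *Under Assumptions 1–2 and (2), with probability at least $1-\delta$,*
$$\mathrm{Reg}_T\le7\beta_T\sqrt{L_T\sum_{t=1}^T\sigma_t^2}+\frac{5\beta_T^2L_T}{\kappa}.\tag{3}$$
*In particular, with the tuning of [LO24] and any $v_0>0$:*

1. *under uniform rewards, $\mathrm{Reg}_T=\tilde O\big(\frac{\sqrt{v_0K}}{v_0+K}\,d\sqrt T+d^2/\kappa\big)$;*
2. *under arbitrary rewards, $\mathrm{Reg}_T=\tilde O(d\sqrt T+d^2/\kappa)$.*

**Discussion of Theorem 1.** Parts 1 and 2 give Theorems 2 and 4 of [LO24]. Condition (2) also permits $\eta=3$ and $\lambda=120$, which removes all factors of $\log K$. The proof is in Appendix C.

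**Remark 1** (Larger parameter norms). The proof of (3) conceals no factor exponential in the norm bound. For a ball of radius $B\ge1$, it goes through with $\eta=1+2B$, $\lambda=40B\eta$, and $4\lambda B^2$ in place of $4\lambda$.

### 5.2 Minimax Regret under Uniform Rewards

Let $\nu=q$ if $K\ge2$, and $\nu=q(1-q)$ if $K=1$.

**Theorem 2** (Minimax regret, Uniform rewards). *Consider uniform-reward instances satisfying Assumption 1.*

*(a) If $T\ge d^2/\nu$, then for every policy there is an instance with*
$$\mathbb E\,\mathrm{Reg}_T\ge\frac{q(1-q)}{8e^3\sqrt\nu}\,d\sqrt T.$$

*(b) If $K\ge2$ and $T\ge2$, some policy has $\mathbb E\,\mathrm{Reg}_T=O\big((1-q)\sqrt q\,d\sqrt T\log T\big)$ on every instance.*

**Discussion of Theorem 2.** For $K\ge2$ and $T\ge d^2/q$, the minimax rate is therefore
$$\frac{v_0\sqrt K}{(v_0+K)^{3/2}}\,d\sqrt T$$
up to a logarithm. Theorem 1 of [LO24] asserts the lower bound $\Omega(\sqrt{q(1-q)}\,d\sqrt T)$ for $T\gtrsim d^4/q$. Part (a) proves this when $v_0\gtrsim K$, and in that range OFU-MNL+ is nearly minimax optimal for large $T$.

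Part (b) refutes the assertion in general. For $v_0=1$, $d=4$ and $T=K^3$, it gives regret $O(\sqrt K\log K)$, against the asserted $\Omega(K)$.

The gap is in [LO24, Lemma D.2], where the divergence is computed after replacing the offered set by $K$ copies of its best item. This replacement lowers the regret, but it also discards the information in choices *between* items. The proof of Theorem 2 is in Appendix D.

### 5.3 The Lower Bound under Non-Uniform Rewards

**Theorem 3** (Large capacity, Non-uniform rewards). *Let $v_0=1$ and $T\ge2$. Some policy has*
$$\mathbb E\,\mathrm{Reg}_T=O\Big(\big(\sqrt{KdT}+d\sqrt{T/K}\big)\log T\Big)$$
*on every instance satisfying Assumption 1.*

**Discussion of Theorem 3.** Theorem 3 of [LO24] asserts a lower bound $\Omega(d\sqrt T)$, independent of $K$, for $v_0=\Theta(1)$ and $T\gtrsim d^4$. For bounded $K$ this follows from Theorem 2(a), since uniform rewards are a special case. For $d=K^2$ and $T=d^5$ it fails, because the bound above is $O(d^{3/4}\sqrt T\log d)$.

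In the construction of [LO24, Appendix G], the displayed rewards depend on the unknown parameter and reveal it. The proof of Theorem 3 is in Appendix E.

## 6 Instance-Dependent Bounds

Let $\kappa_t^\star=\sum_{i\in S_t^\star}p_t(i|S_t^\star,w^\star)\,p_t(0|S_t^\star,w^\star)$. We also recover [LO24, Proposition 2].

**Proposition 1** (Instance-dependent upper bound, Uniform rewards). *In the setting of Theorem 1, part 1, with probability at least $1-\delta$,*
$$\mathrm{Reg}_T=\tilde O\Big(d\sqrt{\textstyle\sum_t\kappa_t^\star}+d^2/\kappa\Big).$$

The proof is at the end of Appendix C.

## 7 Conclusion

The regret guarantee of OFU-MNL+ follows from a one-step inequality, a change of measure and an identity for weighted averages. Under uniform rewards its leading term is nearly minimax optimal when $v_0\gtrsim K$, but not when $v_0=1$ and $K$ is large. We make no efficiency claim for the policies of Theorems 2(b) and 3, and we leave open the sharp rate for non-uniform rewards with large $K$.

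# Appendix

## A Notation and Properties of the MNL Function

Within a round we often drop the index $t$. Write $p_i(w)=p_t(i|S_t,w)$ and $\|z\|_*=\|z\|_{H_t^{-1}}$. The symbols $\mathbb E_w$ and $\mathrm{Var}_w$ refer to a choice $c\sim p(w)$, and $\bar x(w)=\mathbb E_wx_c$.

Differentiation gives $\nabla\ell(w)=\bar x(w)-x_{c_t}$. The second and third derivatives of $\ell$ are the second and third central moments of $x_c$. In particular $G(w)\succeq0$ and $\operatorname{tr}G(w)\le1$.

If $|x_i^\top(w-w')|\le a$ for all $i\in S_t$, then $p(w)\le e^{2a}p(w')$. Since $\mathrm{Var}\,h=\min_m\mathbb E(h-m)^2$, every function $h$ of the choice then satisfies
$$\mathrm{Var}_wh\le e^{2a}\,\mathrm{Var}_{w'}h,\qquad\text{and so}\qquad G(w)\preceq e^{2a}G(w').\tag{A.1}$$
For $w,w'\in\mathcal W$ we may always take $a=2$.

If $|S_t|=K$ and $w\in\mathcal W$, then $V=\sum_{i\in S_t}e^{x_i^\top w}$ lies in $[K/e,eK]$. The logarithm of $v_0V/(v_0+V)^2$ is 1-Lipschitz in $\log V$, so
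$$p_0(w)(1-p_0(w))\le e\,q(1-q).\tag{A.2}$$

Put $g=\nabla\ell_t(w_t)$, $s=w_{t+1}-w_t$, and
$$\tau_t=\operatorname{tr}\big(H_t^{-1}G_t(w_t)\big)=\mathbb E_{w_t}\|x_c-\bar x(w_t)\|_*^2.$$
This quantity is $\mathcal F_t$-measurable, and $\tau_t\le1/\lambda\le1/80$. The optimality condition for (1) is
$$\langle\eta g+H_ts+\eta G(w_t)s,\ w_{t+1}-u\rangle\le0\qquad\text{for all }u\in\mathcal W.\tag{A.3}$$

**Lemma A.1.** *For every $t$,*
$$\ell_t(w_t)-\ell_t(w_{t+1})\le\eta\|g\|_*^2\le\tfrac1{10}\qquad\text{and}\qquad\sum_{n\le t}\tau_n\le\tfrac98L_t.$$

*Proof.* Taking $u=w_t$ in (A.3) gives $\|s\|_{H_t}^2\le-\eta g^\top s$, hence $\|s\|_{H_t}\le\eta\|g\|_*$. By convexity and $\|g\|_2\le2$,
$$\ell_t(w_t)-\ell_t(w_{t+1})\le-g^\top s\le\eta\|g\|_*^2\le4\eta/\lambda\le\tfrac1{10}.$$

Also $\|s\|_2\le2\eta/\lambda\le\frac1{20}$, so (A.1) gives $G(w_{t+1})\succeq\frac9{10}G(w_t)$. Since $\det(I+M)\ge1+\operatorname{tr}M$ for $M\succeq0$,
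$$\log\frac{\det H_{t+1}}{\det H_t}\ge\log\big(1+\tfrac9{10}\tau_t\big)\ge\frac{\tau_t}{10/9+\tau_t}\ge\tfrac89\tau_t.$$
Sum over rounds and use $\det H_{t+1}\le(\operatorname{tr}H_{t+1}/d)^d\le(\lambda+t/d)^d$. ∎

## B Proof of Lemma 1

### B.1 Main Proof of Lemma 1

Let $\Delta_t=w_t-w^\star$ and $Z_t=\ell_t(w^\star)-\ell_t(w_{t+1})$.

**Lemma B.1.** $\|\Delta_{t+1}\|_{H_{t+1}}^2-\|\Delta_t\|_{H_t}^2\le2\eta Z_t$.

We use Ville's inequality [V39]: a nonnegative supermartingale started at $1$ stays at or below $1/\delta$ forever with probability at least $1-\delta$.

*Proof of Lemma 1.* By Lemma A.1, $Z_t\le\ell_t(w^\star)-\ell_t(w_t)+\eta\|g\|_*^2$. Therefore
$$\mathbb E[e^{Z_t}\mid\mathcal F_t]\le\sum_{i\in S_t\cup\{0\}}p_i(w^\star)\,\frac{p_i(w_t)}{p_i(w^\star)}\,e^{\eta\|x_i-\bar x(w_t)\|_*^2}\le1+\tfrac{10}9\eta\tau_t,$$
because $e^y\le1+\frac{10}9y$ on $[0,\frac1{10}]$. Hence $\exp\sum_{n\le t}(Z_n-\frac{10}9\eta\tau_n)$ is a supermartingale. By Ville's inequality and Lemma A.1, with probability at least $1-\delta$,
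$$\sum_{n\le t}Z_n\le\log\tfrac1\delta+\tfrac54\eta L_t\quad\text{for all }t.$$
Summing Lemma B.1 and using $\|\Delta_1\|_{H_1}^2\le4\lambda\le\beta_1^2$ gives $\|\Delta_{t+1}\|_{H_{t+1}}^2\le\beta_t^2\le\beta_{t+1}^2$. ∎

### B.2 Proof of Lemma B.1

Write $w=w_{t+1}$ and $\Delta=\Delta_{t+1}$.

**Moving the center.** Expand $\langle\nabla\ell(\cdot),\Delta\rangle$ around $w_t$. For some $\xi$ between $w_t$ and $w$, with $\tilde x=x_c-\bar x(\xi)$,
$$\langle\nabla\ell(w)-g-G(w_t)s,\Delta\rangle=\tfrac12\mathbb E_\xi\big[(\tilde x^\top s)^2\,\tilde x^\top\Delta\big]\le2\|s\|_2^2,$$
since $|\tilde x^\top\Delta|\le4$ and $G(\xi)\preceq I$. Together with (A.3) at $u=w^\star$, this gives
$$\|\Delta\|_{H_t}^2-\|\Delta_t\|_{H_t}^2=2\langle H_ts,\Delta\rangle-\|s\|_{H_t}^2\le-2\eta\langle\nabla\ell(w),\Delta\rangle+(4\eta-\lambda)\|s\|_2^2.\tag{B.1}$$
The last term is nonpositive.

**Adding the new Hessian.** Let $Y_i=\log(p_i(w)/p_i(w^\star))$, which equals $x_i^\top\Delta$ plus a constant. Then
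$$\mathrm{Var}_wY=\|\Delta\|_{G(w)}^2,\qquad\mathbb E_wY=Z_t+\langle\nabla\ell(w),\Delta\rangle,\qquad\mathbb E_we^{-Y}=1.$$
All utilities lie in $[-1,1]$, so $Y_0\le2$ and $Y_i\le4$. For $i\in S_t$ we also have
$$\frac1{p_i(w^\star)}\le e^2\big(v_0e^{-x_i^\top w}+K\big)\le\frac{e^2K}{p_i(w)}.$$
Thus $Y\le\min\{4,2+\log K\}\le2\eta-2$.

For real $y$ we have $e^{-y}-1+y\ge y^2/(2+\max\{y,0\})$. For $y\le0$ this follows from the exponential series, and for $y\ge0$ it rearranges to $\tanh(y/2)\le y/2$. Hence
$$\|\Delta\|_{G(w)}^2\le\mathbb E_wY^2\le2\eta\,\mathbb E_w[e^{-Y}-1+Y]=2\eta\big(Z_t+\langle\nabla\ell(w),\Delta\rangle\big).\tag{B.2}$$
Add (B.1) and (B.2). ∎

## C Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* Work on the event of Lemma 1 and fix a round. Write $p_i=p_i(w^\star)$, $\bar x=\bar x(w^\star)$, $R=R_t(S_t,w^\star)$, $R^\star=R_t(S_t^\star,w^\star)$ and $\tilde R=\tilde R_t(S_t)$. By Cauchy–Schwarz, $b_i:=\alpha_{ti}-x_i^\top w^\star$ lies in $[0,2\beta_t\|x_i\|_*]$. Set $b_0=0$.

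**Optimism.** A revenue is a weighted average of rewards, including $r_0=0$. In a maximizing assortment every item's reward is at least this average, since otherwise deleting the item would raise it. Increasing the weights of such items cannot lower the average. Applying these facts to $S_t^\star$ and $S_t$ gives
$$R\le R^\star\le\tilde R_t(S_t^\star)\le\tilde R\le r_i\qquad(i\in S_t).$$
The definition of $\tilde R$ says that $\sum_{i\in S_t\cup\{0\}}p_ie^{b_i}(r_i-\tilde R)=0$. Subtracting $\sum_{i\in S_t\cup\{0\}}p_i(r_i-\tilde R)=R-\tilde R$ yields
$$R^\star-R\le\tilde R-R=\sum_{i\in S_t}p_i(e^{b_i}-1)(r_i-\tilde R).\tag{C.1}$$

**Case 1: $2\beta_t\|x_i\|_*\le1$ for all $i\in S_t$.** Then $e^{b_i}-1\le2b_i\le4\beta_t\|x_i\|_*$. Also $|x_i^\top\Delta_t|\le\frac12$, so $G(w^\star)\preceq eG(w_t)$ by (A.1). Using (C.1) and $\sum_{i\in S_t}p_i(r_i-R)=p_0R$,
$$\begin{aligned}R^\star-R&\le4\beta_t\sum_{i\in S_t}p_i(r_i-R)\big(\|x_i-\bar x\|_*+\|\bar x\|_*\big)\\&=4\beta_t\,\mathbb E_{w^\star}\big[\,|r_c-R|\,\|x_c-\bar x\|_*\big]\ \le\ 4\beta_t\sigma_t\sqrt{e\tau_t}.\end{aligned}$$
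The last step is Cauchy–Schwarz.

**Case 2: $2\beta_t\|x_i\|_*>1$ for some $i\in S_t$.** Keep only the outcomes $i$ and $0$ in $\tau_t$. By Cauchy–Schwarz,
$$\|x_i\|_*^2\le\big(\|x_i-\bar x(w_t)\|_*+\|\bar x(w_t)\|_*\big)^2\le\Big(\frac1{p_i(w_t)}+\frac1{p_0(w_t)}\Big)\tau_t\le\frac{\tau_t}\kappa.$$
Hence $R^\star-R\le1\le4\beta_t^2\tau_t/\kappa$.

**Summation.** In both cases $R^\star-R\le4\beta_T\sigma_t\sqrt{e\tau_t}+4\beta_T^2\tau_t/\kappa$. Cauchy–Schwarz and Lemma A.1 give (3), since $16e\cdot\frac98<49$.

We always have $\sigma_t^2\le1$, which gives part 2. Under uniform rewards $|S_t|=K$, and (A.2) gives $\sigma_t^2=p_0(1-p_0)\le e\,v_0K/(v_0+K)^2$. This gives part 1. ∎

*Proof of Proposition 1.* Under uniform rewards,
$$\sigma_t^2=R(1-R)\le R^\star(1-R^\star)+(R^\star-R)=\kappa_t^\star+(R^\star-R).$$
Put $a=7\beta_T\sqrt{L_T}$. Substituting into (3) and using $a\sqrt{\mathrm{Reg}_T}\le(a^2+\mathrm{Reg}_T)/2$ gives
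$$\mathrm{Reg}_T\le2a\sqrt{\textstyle\sum_t\kappa_t^\star}+a^2+10\beta_T^2L_T/\kappa.\qquad∎$$

## D Proof of Theorem 2

Write $u_i=x_i^\top w^\star$. Let $V$ and $V^\star$ be the sums of $e^{u_i}$ over a $K$-item set $S$ and over $S_t^\star$. Both lie in $[K/e,eK]$, and the regret of $S$ is
$$\frac{v_0(V^\star-V)}{(v_0+V^\star)(v_0+V)}.\tag{D.1}$$

### D.1 Proof of Part (a)

Take $K$ copies of each feature in $\{\pm d^{-1/2}\}^d$. For $\theta\in\{\pm1\}^d$, let $w^\star=w_\theta:=\epsilon\theta/\sqrt d$, where $\epsilon=d/(4\sqrt{\nu T})\le1$.

To bound the regret, pad each $S_t$ to $K$ items by a fixed rule. This can only lower its regret. Let $F_j(\theta)$ be the fraction of the resulting $KT$ items whose $j$th sign differs from $\theta_j$. Each wrong sign lowers a utility by $2\epsilon/d$, so (D.1) gives
$$\mathrm{Reg}_T\ge\frac{2\epsilon\,q(1-q)T}{e^3d}\sum_{j=1}^dF_j(\theta).$$

Let $\theta'$ be $\theta$ with coordinate $j$ flipped. This changes every item's utility by $\pm2\epsilon/d$. For the set *actually offered*, Taylor's formula for the log-normalizer gives, for some $\xi\in\mathcal W$,
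$$\mathrm{KL}\big(p(w_\theta)\,\|\,p(w_{\theta'})\big)=\tfrac12\mathrm{Var}_\xi\big(x_c^\top(w_\theta-w_{\theta'})\big)\le2e\nu\epsilon^2/d^2.$$
Indeed, the variance is at most $(2\epsilon/d)^2(1-p_0(\xi))$, and $1-p_0(\xi)\le eq$. When $K=1$ it equals $(2\epsilon/d)^2p_0(\xi)(1-p_0(\xi))$, and (A.2) applies.

By the chain rule, the laws of the two histories have divergence at most $e/8<1/2$. Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, bounds their total variation distance by $1/2$. Since $F_j(\theta)+F_j(\theta')=1$ on every history,
$$\mathbb E_\theta F_j(\theta)+\mathbb E_{\theta'}F_j(\theta')\ge\tfrac12.$$
Averaged over $\theta$, the expected regret is therefore at least $\epsilon q(1-q)T/(2e^3)$, as claimed. ∎

### D.2 Proof of Part (b)

Use (1) with $\eta=3$, $\lambda=120$, $\delta=1/T$ and the smallest radii allowed by (2). Then $\beta_T^2$ and $L_T$ are $O(d\log T)$. Offer a $K$-item set maximizing
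$$\sum_{i\in S}x_i^\top w_t+\frac{\beta_t}{K-1}\sum_{\{j,k\}\subseteq S}\|x_j-x_k\|_*.$$

Suppose $w^\star\in\mathcal C_t$. Take $i\notin S_t$ and $j\in S_t$, and let $D_i$ and $D_j$ be the averages of $\|x_i-x_k\|_*$ and $\|x_j-x_k\|_*$ over $k\in S_t\setminus\{j\}$. Replacing $j$ by $i$ does not increase the objective, so $(x_i-x_j)^\top w_t\le\beta_t(D_j-D_i)$. Also $\|x_i-x_j\|_*\le D_i+D_j$. Hence
$$u_i-u_j\le(x_i-x_j)^\top w_t+\beta_t\|x_i-x_j\|_*\le2\beta_tD_j.$$
Pair the items of $S_t^\star\setminus S_t$ with those of $S_t\setminus S_t^\star$. Then
$$V^\star-V\le2e\beta_t\sum_{j\in S_t}D_j\le4e\beta_t\sum_{j\in S_t}\|x_j-\bar x(w_t)\|_*\le4e^2\beta_t\sqrt{K(v_0+K)\tau_t}.$$
The middle step is the triangle inequality. The last uses Cauchy–Schwarz and $p_j(w_t)\ge e^{-2}/(v_0+K)$.

By (D.1), the regret of the round is at most $4e^4\beta_t(1-q)\sqrt{q\tau_t}$. By Lemma A.1, these bounds sum to $O\big((1-q)\sqrt q\,\beta_T\sqrt{TL_T}\big)$. Finally, (D.1) never exceeds $e^3q(1-q)$, so the failure event of Lemma 1 adds at most this amount in expectation. ∎

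## E Proof of Theorem 3

Use the estimator and tuning of Appendix D.2, and put $\rho=\sqrt{KT/d}$.

**Policy.** In round $t$, form the following scored candidates.

- For $0\le k<K$, take the set $A_k$ of the $k$ highest-reward items, with score $f(A_k)=R_t(A_k,w_t)$.
- Among pairs $(S,w)$ with $|S|=K$, $w\in\mathcal C_t$ and $\min_{i\in S}r_i\ge R_t(S,w)$, let $(\hat S,\hat w)$ maximize $R_t(S,w)$. Take $\hat S$, with score $f(\hat S)=R_t(\hat S,\hat w)$. Omit this candidate if there is no such pair.

Let $f^\star$ be the top score. Give $A_k$ probability $\pi_k=1/\big(K+\rho(f^\star-f(A_k))\big)$, and add the remaining probability to a top-scoring candidate.

**Prediction error.** Let $\zeta_t=R_t(S_t,w^\star)-R_t(S_t,w_t)$. By Pinsker's inequality,
$$2\zeta_t^2\le\mathbb E[\ell_t(w_t)-\ell_t(w^\star)\mid\mathcal F_t].$$
Summing Lemma B.1 gives $\sum_t(\ell_t(w_{t+1})-\ell_t(w^\star))\le2\lambda/\eta$. By Lemma A.1 and $p(w^\star)\le e^4p(w_t)$, the conditional mean of $\ell_t(w_t)-\ell_t(w_{t+1})$ is at most $e^4\eta\tau_t$. Therefore
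$$\mathbb E\sum_t\zeta_t^2=O(d\log T).\tag{E.1}$$

**One round.** Suppose $w^\star\in\mathcal C_t$, an event determined before $S_t$ is drawn. Let $\mathbb E'$ average over that draw. Split the regret as
$$(R^\star-f^\star)+\big(f^\star-f(S_t)\big)+\big(f(S_t)-R_t(S_t,w^\star)\big).$$

*First term.* If $|S_t^\star|=K$, then $(S_t^\star,w^\star)$ is an admissible pair, so $R^\star\le f^\star$. Otherwise $S_t^\star$ contains every item with $r_i>R^\star$, since adding one would raise the revenue, and it contains no item with $r_i<R^\star$. Then $\{i:r_i>R^\star\}$ is also optimal and equals some $A_k$. With $z=R^\star-f(A_k)$, the inequality $z\le\rho\pi_kz^2+1/(\rho\pi_k)$ gives
$$R^\star-f^\star\le\rho\pi_kz^2+K/\rho\le\rho\,\mathbb E'\zeta_t^2+K/\rho.$$

*Second term.* Its mean is $\sum_k\pi_k(f^\star-f(A_k))\le K/\rho$.

*Third term.* If $S_t=A_k$, it equals $-\zeta_t\le\rho\zeta_t^2+1/\rho$. If $S_t=\hat S$, admissibility gives
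$$\mathrm{Var}_{\hat w}r_c\le\mathbb E_{\hat w}|r_c-f(\hat S)|=2p_0(\hat w)f(\hat S)\le2e/K.$$
By the mean value theorem, the term equals $\mathrm{Cov}_\xi\big(r_c,\,x_c^\top(\hat w-w^\star)\big)$ for some $\xi\in\mathcal W$. We have $G(w_t)\preceq\tau_tH_t$ and $\|\hat w-w^\star\|_{H_t}\le2\beta_t$. Cauchy–Schwarz and (A.1) therefore bound the covariance by $2e^4\beta_t\sqrt{2e\tau_t/K}$.

**Summation.** The failure event of Lemma 1 contributes at most $1$, so
$$\mathbb E\,\mathrm{Reg}_T\le1+\frac{3KT}\rho+2\rho\,\mathbb E\sum_t\zeta_t^2+O\Big(\frac{\beta_T}{\sqrt K}\,\mathbb E\sum_t\sqrt{\tau_t}\Big).$$
Lemma A.1 gives $\sum_t\sqrt{\tau_t}=O(\sqrt{TL_T})$. Together with (E.1) and the choice of $\rho$, this proves the theorem. ∎
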